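# Two Arms, but Not Three: Deconfounded Thompson Sampling with Day Effects on Arbitrary Reward Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the robustness of deconfounded Thompson sampling extends beyond its prior. The version we study has no top-two resampling and updates after each day of $B\ge2$ periods. It models rewards as a constant arm effect, plus a diffuse shared day effect, plus noise of variance $\sigma^2$. We run it on arbitrary rewards in $[0,1]$. With two arms and $v:=\sigma^2B/(B-1)>1$, its worst-case regret is $(\frac12+o(1))\sqrt{vT\log T}$, and its regret is logarithmic in stochastic problems with a gap. With two arms and $v<1$, its worst-case regret is linear. With three or more arms it is $(1-o(1))T$, even if $\sigma^2$ is inflated to any $o(T)$ level.

## 1 Introduction

Adaptive experiments save effort by moving traffic toward arms that look good. This is risky when rewards change over time, because the arms are then measured under different conditions. Qin and Russo [2022], henceforth QR, address the risk with deconfounded Thompson sampling (DTS). The algorithm places a Gaussian prior on the time variation and samples each arm with its posterior probability of being best on average.

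QR's robustness guarantee is an average over that prior. Their Example 1 suggests a prior in which the arms differ by constants and share a shock that varies over time. In their Section 2, they predict that such a prior will make DTS adapt quickly but leave it exposed to adversarial rewards. This is plausible, since the prior rules out any change in the ranking of the arms.

We show that, for diffuse day effects, the prediction is wrong with two arms and enough noise variance, and right with three or more arms.

### 1.1 Our contributions

Throughout, rewards lie in $[0,1]$, regret is cumulative and measured against the best fixed arm, and DTS is run without resampling.

First, Section 5 treats two arms. When $\sigma^2>(B-1)/B$, we determine the worst-case regret of DTS, including its leading constant. The same algorithm has regret $O(\Delta^{-1}\log T)$ in stochastic problems with gap $\Delta$. It uses no importance weights, forced exploration, forgetting or knowledge of $T$. Upper bounds of the same orders hold for the random-walk limit of QR's Example 1, provided the increment variance is large enough.

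Second, Section 6.1 shows that the threshold for day effects is sharp. For every fixed $\sigma^2<(B-1)/B$, worst-case regret with two arms is linear.

Third, Section 6.2 gives a reward sequence with three or more arms on which DTS with day effects loses almost all the available reward and then deploys a wrong arm. No arm's reward changes more than once. Inflating the noise variance to any $o(T)$ level does not help.

## 2 Related literature

**Best of both worlds.** Auer et al. [2002] introduced nonstochastic bandits, and Bubeck and Slivkins [2012] first combined adversarial and stochastic guarantees. Zimmert and Seldin [2021] and Honda et al. [2023] attain the optimal order in both regimes for any number of arms, using importance-weighted estimates. We do not improve those rates. Our subject is DTS with a common-shock prior, for which we know of no earlier worst-case analysis under changing gaps.

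**Thompson sampling against adversaries.** Gopalan [2013], Lewi et al. [2019] and Terenin and Negrea [2025] prove adversarial guarantees when all rewards are observed. Under bandit feedback, Bubeck and Sellke [2020] bound regret averaged over a prior on reward sequences. Xu and Zeevi [2023] obtain worst-case bounds by choosing new beliefs in every round. Our algorithm keeps one misspecified prior.

**Common shocks.** Greenewald et al. [2017], Krishnamurthy et al. [2018] and Zierahn et al. [2026] allow an arbitrary baseline but require stable treatment effects. The closest algorithm is that of Kim [2026], a logistic version of the one studied here. That paper reports experiments in which drifting contrasts hurt it.

**Techniques.** Regression with fixed effects is known to weight treatment effects by $p(1-p)$, where $p$ is the treatment probability [Angrist, 1998]. Our potential follows Cover's [1965] idea of writing a strategy as a discrete derivative. The posterior odds it is built from are central in Agrawal and Goyal [2013]. The logarithmic bound uses the self-bounding argument of Wei and Luo [2018] and Zimmert and Seldin [2021]. Fan and Glynn [2021] show that understating the noise can cause polynomial regret in stochastic bandits, and Section 6.1 exploits a related large-deviation effect.

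## 3 Problem formulation

There are $k$ arms and $T$ periods. A table $r=(r_{t,i})\in[0,1]^{T\times k}$ is fixed before the experiment. In period $t$ the algorithm picks $I_t$ and receives $R_t=r_{t,I_t}$.

**Performance measures.** Define
$$
\mathrm{Reg}_T(i)=\mathbb E\sum_{t=1}^T(r_{t,i}-R_t),\qquad \mathrm{Reg}^*_T=\sup_r\max_i\mathrm{Reg}_T(i).
$$
For $k=2$ we also consider *gap-$\Delta$ environments*. Here the rows of $r$ are independent random vectors, independent of the algorithm's randomization, with $\mathbb E[r_{t,1}-r_{t,2}]\ge\Delta>0$ for every $t$. The expectation defining regret then includes $r$.

We write $\Phi$ and $\phi$ for the standard normal distribution function and density. The positive constants $c,C$ may change between lines. Unless stated otherwise, they depend only on the algorithm's parameters.

## 4 Deconfounded Thompson sampling with a common shock

The algorithm's working model is
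$$
R_t=\theta_{I_t}+\epsilon_t+W_t,\qquad \theta_i\overset{\rm iid}\sim N(0,\tau^2),\qquad W_t\overset{\rm iid}\sim N(0,\sigma^2),
$$
where $\epsilon$ is an independent centered Gaussian process. Under this model, the arm with the best time average is $\arg\max_i\theta_i$. DTS plays arm $i$ with the posterior probability $p_i$ that it is this arm.

This is the case $\beta_t=1$ of QR's algorithm. Their Proposition 1 allows that choice, and the revised version of their paper adopts it as the definition. We use two priors for the shock.

**The day-effect prior.** There are $J$ days of $B\ge2$ periods, so $T=BJ$. The shock is constant within days and independent across days, and we take the limit as its variance tends to infinity. The posterior is updated after each day, and the day's arms are drawn independently from $p$. We assume $\sigma>0$ and set
$$v=\sigma^2B/(B-1).$$
For $B=2$ this coincides with updating every period, because a day's first reward carries no information about $\theta$.

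**The random-walk prior.** As in QR's Example 1, the shock is stationary with correlation $e^{-|s-t|/\kappa}$. We set $\sigma=0$, hold the one-step innovation variance at $v$, and let $\kappa\to\infty$. The posterior is updated every period.

Both posteriors are built from *comparisons*. Under the day-effect prior, two periods $s<t$ of the same day with $I_s\ne I_t$ form a comparison of weight $1/(B-1)$. Under the random-walk prior, two consecutive periods with different arms form a comparison of weight 1. The *residual* of a comparison is $\theta_{I_s}-\theta_{I_t}-(R_s-R_t)$. We also give each pair of arms one fictitious comparison, with observed difference zero and weight $n_0=v/(k\tau^2)$.

**Lemma 1.** *The posterior density of the contrasts $(\theta_i-\theta_1)_{i\ge2}$ is proportional to*
$$
\exp\Big\{-\frac1{2v}\sum_{\rm comparisons}\text{weight}\times\text{residual}^2\Big\}.\tag{1}
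$$
*Under the day-effect prior, a day adds total weight at most $B$. The conditional expected weight it adds between arms $i\ne j$ is $Bp_ip_j$.*

*Proof.* Put $e_t=R_t-\theta_{I_t}$. Under the day-effect prior, the limiting precision of $e$ within a day is $\sigma^{-2}(I-\mathbf 1\mathbf 1^\top/B)$. Its quadratic form is $\sum_{s<t}(e_s-e_t)^2/(v(B-1))$. Under the random-walk prior, the limiting form is $\sum_t(e_t-e_{t-1})^2/v$. Terms with equal arms do not involve $\theta$.

The identity $\|\theta\|^2=k\bar\theta^2+k^{-1}\sum_{i<j}(\theta_i-\theta_j)^2$ gives the fictitious comparisons. Finally, each of a day's $\binom B2$ pairs of periods compares $i$ with $j$ with probability $2p_ip_j$. ∎

**Remark 1 (Proper priors).** Fix $T$. As the day-effect variance or $\kappa$ grows, the sampling probabilities converge uniformly over histories with rewards in $[0,1]$. Our results therefore also hold for proper priors whose day-effect variance or bandwidth grows fast enough with $T$.

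## 5 Result 1: robustness with two arms

### 5.1 Performance guarantee

**Proposition 1.** *Let $k=2$ and use the day-effect prior with fixed $B,\sigma,\tau$ such that $v>1$. Then*
$$
\mathrm{Reg}^*_T\le\tfrac12\sqrt{vT\log T}+C\sqrt T\qquad\text{and}\qquad\lim_{T\to\infty}\frac{\mathrm{Reg}^*_T}{\sqrt{vT\log T}}=\frac12 .
$$
*In every gap-$\Delta$ environment,*
$$
\mathrm{Reg}_T(1)\le\big(\sqrt{2v\log T}+C\big)^2/\Delta .
$$

The choice $\sigma=1$ satisfies the hypothesis for every $B$. The next result shows that the phenomenon does not depend on batching.

**Proposition 2.** *Let $k=2$, $T\ge2$, and use the random-walk prior with fixed $\tau$ and $v\ge100$. Then $\mathrm{Reg}^*_T\le C\sqrt{T\log T}$. In every gap-$\Delta$ environment, $\mathrm{Reg}_T(1)\le C\Delta^{-1}\log T$.*

We have not optimized the constant 100.

### 5.2 Proof outline

Let $N$ be the total comparison weight, including $n_0$. Let $D$ be the weighted sum of the observed differences, arm 1 minus arm 2. Then $|D|\le N$. By (1), the posterior of $\theta_1-\theta_2$ has mean $D/N$ and variance $v/N$. So DTS plays arm 1 with probability
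$$p=\Phi(Z),\qquad Z=D/\sqrt{vN}.$$
Write $q=1-p$, and let $\omega(z)=\Phi(-z)/\Phi(z)$ be the posterior odds against arm 1.

Suppose a day has $b$ pulls of arm 1. It adds $(d,n)$ to $(D,N)$, where $n=b(B-b)/(B-1)$ and $|d|\le n$. Call the day *mixed* if $0<b<B$. A mixed day has $n\ge1$, with equality when $b\in\{1,B-1\}$.

Let $G$ be the sum of $r_{t,1}-r_{t,2}$ over the day. Each ordered pair $s\ne t$ contributes $(r_{s,1}-r_{t,2})/(B-1)$ to $d$ with probability $pq$. Given the past, therefore,
$$
\mathbb E[d]=pqG,\qquad \mathbb E[n]=Bpq.\tag{2}
$$
The day's expected regret against arm 1 is $qG=\mathbb E[d/p]$. Write $(D_j,N_j,Z_j)$ for the state after $j$ days. Since $1/p=1+\omega(Z)$,
$$
\mathrm{Reg}_T(1)=\mathbb E[D_J]+\mathbb E\sum_{j=1}^J\omega(Z_{j-1})\,d_j.\tag{3}
$$

This identity holds for every table. The first term is small because $D$ almost stops moving once $Z$ is large.

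The second term can be read as the gain of a gambler who stakes $\omega(Z)$ on each increment of $D$. When $Z$ is very negative, fluctuations in $D$ help the gambler, because $\omega$ is convex. Growth in $N$ pulls $Z$ toward zero and hurts the gambler. These effects change the odds by factors of about $e^{Z^2/(2vN)}$ at most and $e^{-Z^2/(2N)}$, respectively. The second dominates when $v>1$. Appendices A and B give the proofs.

## 6 Result 2: the limits of robustness

### 6.1 Failure due to a small noise variance

**Proposition 3.** *Let $k=2$ and use the day-effect prior with fixed $B,\sigma,\tau$ such that $v<1$. Then $\liminf_{T\to\infty}\mathrm{Reg}^*_T/T>0$.*

The adversary first makes arm 1 worse, so that it is rarely played. It then picks each day's winner by a fair coin. Bad luck can now make arm 1 rarer still, at no expected cost to the adversary. When $v<1$, the resulting period of neglect grows faster than the probability of the bad luck shrinks. Appendix C gives the proof.

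### 6.2 Failure due to indirect comparisons

**Example 1 (A new leader).** Let $k\ge3$ and $\eta\in(0,1/2)$. Define $\ell$ by $J=ve^{1.1\ell}$. Rewards are constant within each of three phases.

| Phase | Number of days | Arm 1 | Arm 2 | Arm 3 | Other arms |
|---|---|---|---|---|---|
| I | $\lceil ve^{\ell}\rceil$ | $\eta$ | $0$ | $0$ | $0$ |
| II | $\lceil ve^{1.05\ell}\rceil$ | $\eta$ | $2\eta$ | $0$ | $0$ |
| III | the remainder | $\eta$ | $2\eta$ | $1$ | $0$ |

**Proposition 4.** *Let $k\ge3$ and use the day-effect prior, with $k,B,\tau$ fixed. Let $\sigma^2=\sigma_T^2$ be bounded away from zero and satisfy $\sigma_T^2=o(T)$. In Example 1,*
$$\mathrm{Reg}_T(3)\ge(1-2\eta-o(1))T .$$
*With probability tending to one, the arm with the highest final posterior mean has average reward at most $2\eta$, while arm 3 has average reward $1-o(1)$. Since $\eta$ is arbitrary, $\mathrm{Reg}_T^*/T\to1$.*

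In phase I, DTS collects just enough evidence that arm 3 is worse than arm 1. In phase II, it learns that arm 1 is worse than arm 2. The model chains these findings, so the evidence against arm 3 grows although that arm is hardly measured. DTS then fails to notice when arm 3 improves. Appendix D gives the proof.

## 7 Conclusions and extensions

Consider DTS with diffuse day effects and fixed parameters, with $v\ne1$. Its worst-case regret is sublinear exactly when $k=2$ and $v>1$. In that case the regret is within a factor of order $\sqrt{\log T}$ of minimax. With three or more arms, neither cumulative regret nor QR's post-experiment regret has a nontrivial worst-case guarantee.

We have not settled the boundary $k=2$, $v=1$, or shocks with fixed finite variance. Propositions 3 and 4 are proved only for day effects. Our positive results concern reward earned during the experiment and make no claim about the arm deployed afterwards.

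## A Proof of Proposition 1

### A.1 Gaussian preliminaries

We use three standard facts:

- $(\log\Phi)''\in(-1,0)$.
- For $z\le0$, $\phi(z)/\Phi(z)\ge|z|$, and the ratio of the two sides tends to 1 as $z\to-\infty$.
- For $z\le0$, $1/\Phi(z)$ is within constant factors of $(1+|z|)e^{z^2/2}$.

It follows that $\omega=1/\Phi-1$ is convex. Its logarithm $\lambda=\log\omega$ satisfies
$$
|\lambda''|\le1,\qquad|\lambda'(z)|\le2+|z|,\qquad-\lambda'(z)\ge|z|\ \ (z\le0),\qquad\lim_{z\to-\infty}\lambda'(z)/z=1.\tag{4}
$$

Define the decreasing function
$$
\Psi(z)=\begin{cases}(1+|z|)^3e^{z^2/2},&z\le0,\\(1+z)^{-2},&z>0.\end{cases}
$$
Then $|z\omega'(z)|+|\omega''(z)|\le C\Psi(z)$ for all $z$, and $z^2\omega(z)\ge c\Psi(z)$ for $z\le-1$.

Put $f(y,N)=\omega(y/\sqrt{vN})$. Suppose $N\ge2$, $y\ge-N$, $|y'-y|\le B$ and $N-1\le N'\le N+B$. Then
$$
|\partial_y^2f(y',N')|+|\partial_Nf(y',N')|\le\frac CN\,\Psi\big(y/\sqrt{vN}\big).\tag{5}
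$$
To see this, let $z=y/\sqrt{vN}$ and $z'=y'/\sqrt{vN'}$. The left side of (5) is at most $C\Psi(z')/N$. The ratio $(1+|z'|)/(1+|z|)$ is bounded above and below. If either $z$ or $z'$ is negative, then $|y|\le N+B$, which gives $|z'^2-z^2|\le C$. Hence $\Psi(z')\le C\Psi(z)$.

### A.2 The potential

For $N\ge2$ define
$$
F(D,N)=2\sum_{i\ge0}f(D+2i+1,\,N-1)\ \ge0 .
$$
Fix a state with $N\ge2$ and $|D|\le N$. Put $s=\sqrt{vN}$, $Z=D/s$ and $z_i=(D+2i+1)/s$. Define
$$
S=\frac1N\sum_{i\ge0}\Psi(z_i),\qquad e(d,n)=F(D+d,N+n)-F(D,N)+\omega(Z)d .
$$
The points $z_i$ have spacing $2/s$, and $\Psi$ is decreasing and integrable at $+\infty$. So for each fixed $u$,
$$
\frac1N\sum_{i:\,z_i>u}\Psi(z_i)\le\frac{C_u}{\sqrt N}.\tag{6}
$$

**Lemma 2.** *Let $v>1$. If $|d|\le1$, then $e(d,1)\le C/\sqrt N-cS$. If $1\le n\le B$ and $|d|\le n$, then $e(d,n)\le C/\sqrt N+CS$.*

*Proof.* The sums telescope to give $F(D-1,N+1)-F(D+1,N+1)=2\omega(Z)$. Therefore $e(1,1)=e(-1,1)=A$, where
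$$
A=2\sum_{i\ge0}g(D+2i+1),\qquad g(y)=\frac{f(y+1,N)+f(y-1,N)}2-f(y,N-1).
$$
Since $e(\cdot,1)$ is convex,
$$e(d,1)\le A\qquad\text{for }|d|\le1.\tag{7}$$

Fix $\chi\in(1/v,1)$. By (4), there is $z_*\ge3$ such that $(\lambda'(z)^2+1)/v\le\chi z^2$ for all $z\le-z_*$. Let $z=y/s\le-z_*$. Using $|\lambda''|\le1$ and $\cosh x\le e^{x^2/2}$,
$$
\frac{f(y+1,N)+f(y-1,N)}2\le\omega(z)\cosh\!\big(\lambda'(z)/s\big)\,e^{1/(2s^2)}\le\omega(z)e^{\chi z^2/(2N)} .
$$
Integrating $-\lambda'(u)\ge|u|$ from $z\sqrt{N/(N-1)}$ to $z$ gives $f(y,N-1)\ge\omega(z)e^{z^2/(2N)}$. Hence
$$
g(y)\le-\frac{1-\chi}{2N}z^2\omega(z)\le-\frac cN\Psi(z)\qquad\text{for }z\le-z_*.\tag{8}
$$
For the remaining terms of $A$, (5) gives $|g(y)|\le C\Psi(z)/N$. Together with (6), this yields $A\le C/\sqrt N-cS$. The first claim follows from (7).

By (5), $|\partial_d^2e|$ and $|\partial_ne|$ are at most $CS$ on $[-B,B]\times[1,B]$. Also $e(\pm1,1)=A$, so $\partial_de(\cdot,1)$ vanishes somewhere in $(-1,1)$. Thus $e(d,n)\le A+CS$, which proves the second claim. ∎

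**Lemma 3.** *If $v>1$, then for every table, $\mathbb E\sum_j\omega(Z_{j-1})d_j\le C\,\mathbb E\sqrt{N_J}$.*

*Proof.* Condition on the past at the start of a day with $N\ge2$. If the day is not mixed, then $e(d,n)=e(0,0)=0$. So Lemma 2 gives
$$
\mathbb E[e(d,n)]\le\frac C{\sqrt N}\,\mathbb P(n\ge1)+S\big(C\,\mathbb P(n>1)-c\,\mathbb P(n=1)\big).
$$
We have $\mathbb P(n>1)\le B^2p^2$ and $\mathbb P(n=1)\ge Bpq^{B-1}$. The last term is therefore nonpositive when $p$ is below some constant $p_*>0$. When $p\ge p_*$, (6) gives $S\le C/\sqrt N$. In both cases,
$$
\mathbb E[e(d,n)]\le C\,\mathbb E[n]/\sqrt N\le C\,\mathbb E\big[\sqrt{N+n}-\sqrt N\big].
$$

Sum this over the days that start with $N\ge2$. The potential telescopes. It is nonnegative at the end, and it is at most $C$ on the first such day, where $N\le\max(n_0,B+2)$.

Earlier days have $|Z|\le\sqrt{2/v}$ and total $|d|$ at most $B+2$, so they contribute at most $C$. Additive constants can be absorbed because $N_J\ge n_0$. ∎

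### A.3 Completing the upper bounds

Fix $z>0$. Considering the last index $j$ with $Z_j\le z$ gives
$$
D_J\le z\sqrt{vN_J}+B+\sum_jn_j\mathbf 1\{Z_{j-1}>z\}.\tag{9}
$$
By (2), the sum has expectation at most $T\Phi(-z)$. Combining this with (3), Lemma 3 and Jensen's inequality,
$$
\mathrm{Reg}_T(1)\le(z\sqrt v+C)\sqrt{\mathbb E N_J}+T\Phi(-z).\tag{10}
$$
This also holds after averaging over a random table.

By (2), $\mathbb EN_J\le n_0+T/4$. Taking $z=\sqrt{\log T}$ proves the worst-case bound against arm 1. Arm 2 is symmetric.

In a gap-$\Delta$ environment, a day's rewards are independent of its sampling probabilities. So $X:=\mathrm{Reg}_T(1)\ge\Delta B\sum_j\mathbb E\,\Phi(-Z_{j-1})$, and (2) gives $\mathbb EN_J\le n_0+X/\Delta$. Taking $z=\sqrt{2\log T}$ in (10) yields $X\le a\sqrt{n_0+X/\Delta}$ with $a=\sqrt{2v\log T}+C$. Therefore
$$X\le a^2/\Delta+a\sqrt{n_0}\le(a+\sqrt{n_0})^2/\Delta .$$

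### A.4 The matching lower bound

Let the rewards be $(0,0)$, except on the last $J'=\lceil J/\log T\rceil$ days, when they are $(1,0)$. Every $d_j$ is nonnegative, so (3) gives $\mathbb ED_J\le\mathrm{Reg}_T(1)=O(\sqrt{T\log T})$.

Fix $\delta\in(0,1)$. Before the change, $Z=0$ and the increments $n_j$ are i.i.d. with mean $B/4$. So with probability tending to one, $N\ge(1-\delta)T/4$ at the change. Let $\mathcal E$ be the event that this holds and that
$$D_J\le D^*:=\tfrac12(1-\delta)\sqrt{vT\log T}.$$
On $\mathcal E$, each of the last $J'$ days starts with $0\le Z\le\sqrt{(1-\delta)\log T}$. Summing the conditional means in (2),
$$
\mathbb ED_J\ge\mathbb P(\mathcal E)\,J'\,T^{-(1-\delta)/2-o(1)}=\mathbb P(\mathcal E)\,T^{(1+\delta)/2-o(1)} .
$$
Hence $\mathbb P(\mathcal E)\to0$, and $\mathrm{Reg}_T(1)\ge\mathbb ED_J\ge(1-o(1))D^*$. Let $\delta\downarrow0$. ∎

## B Proof of Proposition 2

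Fix a table. Let $(D_t,N_t,Z_t)$ be the state before period $t$, and put $p_t=\Phi(Z_t)$, $q_t=1-p_t$ and $\omega_t=\omega(Z_t)$. Write $x_t=\mathbf 1\{I_t=1\}$ and $G_t=r_{t,1}-r_{t,2}$. Period $t\ge2$ adds $d_t=(x_t-x_{t-1})(R_t-R_{t-1})$ to $D$ and $|x_t-x_{t-1}|$ to $N$.

**A replacement for (3).** Given the first $t-1$ periods, the mean of $d_t/p_t$ is
$$
(1-x_{t-1})(r_{t,1}-r_{t-1,2})+x_{t-1}\omega_t(r_{t-1,1}-r_{t,2}).
$$
Both $1-x_{t-1}$ and $x_{t-1}\omega_{t-1}$ have expectation $\mathbb Eq_{t-1}$. Also $|q_t-q_{t-1}|\le|\omega_t-\omega_{t-1}|$, because $q=\omega/(1+\omega)$. Hence
$$
\mathbb E[d_t/p_t]\ge\mathbb E[q_tG_t+q_{t-1}G_{t-1}]-2\,\mathbb E|\omega_t-\omega_{t-1}| .
$$
Summing and using $\omega_1=\omega_2$,
$$
2\,\mathrm{Reg}_T(1)\le2+\mathbb ED_{T+1}+\mathbb E\sum_{t=2}^T\big(\omega_td_t+2|\omega_{t+1}-\omega_t|\big).\tag{11}
$$

**Absorbing the extra term.** Consider a switch of arms from a state with $N\ge2$, and let $Z'$ be the new score. Use the notation of Appendix A.2 with $\chi=1/2$ and $B=2$. We claim that
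$$A+2|\omega(Z')-\omega(Z)|\le C/\sqrt N.\tag{12}$$
Since $|D|\le N$, we have $|Z'-Z|\le1/s+|Z|/(2N)\le3/(2s)$. Also $|Z|/s\le1/v\le0.01$ and $s>14$.

If $Z\ge-z_*-1$, then $\omega'$ is bounded between $Z$ and $Z'$. So (12) follows from $A\le C/\sqrt N$.

Suppose $Z<-z_*-1$, so that $|Z|\ge4$. By (4), $|\lambda'|\le2|Z|$ within distance $3/(2s)$ of $Z$. With $z_0=Z+1/s$, this gives
$$
|\omega(Z')-\omega(Z)|\le4|Z|\omega(Z)/s,\qquad|z_0|\omega(z_0)\ge0.9\,|Z|\omega(Z).
$$
On $(-\infty,-3]$, the function $z^2\omega(z)$ is decreasing, and (4) shows that it is at least $-\frac12\frac{d}{dz}\big(|z|\omega(z)\big)$. So (8) and (6) give
$$
A\le\frac C{\sqrt N}-\frac s{4N}\int_{z_0}^{-z_*}z^2\omega(z)\,dz\le\frac C{\sqrt N}-\frac v{8s}|z_0|\omega(z_0)\le\frac C{\sqrt N}-\frac{11|Z|\omega(Z)}s .
$$
This proves (12). By (7) and the telescoping argument of Lemma 3, the sum in (11) is at most $C\sqrt{N_{T+1}}$.

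**Conclusion.** Every switch involves a pull of arm 2, and each such pull belongs to at most two switches. Hence $\mathbb EN_{T+1}\le n_0+2\sum_t\mathbb Eq_t$.

Each period changes $Z$ by at most a constant $C_1$. So the expected number of switches made from states with $Z>z$ is at most $2T\Phi(C_1-z)$. Arguing as in (9) with $z=C_1+\sqrt{2\log T}$,
$$
\mathrm{Reg}_T(1)\le C\sqrt{\Big(n_0+2\sum_t\mathbb Eq_t\Big)\log T}.
$$
The first claim follows from $q_t\le1$ and symmetry. For the second, average over the table and use $\sum_t\mathbb Eq_t\le\mathrm{Reg}_T(1)/\Delta$. ∎

## C Proof of Proposition 3

Write $h=1/\Phi(Z)$. We use three facts.

1. If $Z'\le Z\le0$, the corresponding values satisfy $h'/h\ge e^{(Z'^2-Z^2)/2}$. This follows from $\phi(z)/\Phi(z)\ge|z|$.
2. One day changes $h$ by at most a constant factor $C_0$. Indeed, $|D|\le N$ implies that $Z^2$ changes by at most $4B/v$, and both scores are bounded if the sign changes.
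3. If $Z\le0$, a day is mixed with probability at least $2pq\ge1/h$.

**Constants.** Let $I(a)=\frac{1+a}2\log(1+a)+\frac{1-a}2\log(1-a)=a^2/2+O(a^4)$. Since $v<1$, there is a rational $a\in(0,1)$ with $I(a)<a^2/(2v)$.

For integers $K$ with $(1+a)K/2$ integral, let $\pi$ be the probability that $K$ fair signs sum to $-aK$. The standard binomial estimate gives $\pi\ge e^{-KI(a)}/(K+1)$. So we can fix $K$ and $\gamma$ with
$$1/\pi<\gamma<e^{Ka^2/(2v)}.$$

Call the set of states with $D=-a(N-n_0)$ *the line*. On it, $Z^2=a^2(N-n_0)^2/(vN)$. This is convex and increasing in $N\ge n_0$, with slope tending to $a^2/v$. By fact 1, a mixed day that moves along the line multiplies $h$ by at least a constant $\gamma_0>1$. Once $h$ is large, increasing $N$ by $K$ along the line multiplies $h$ by at least $\gamma$.

Put $H=c_1J$, where $c_1$ is small in terms of the constants above. Fix an integer $M$, to be chosen last, and put $H_0=\gamma^{-M}H$.

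**The table.** Rewards are constant within each day.

- For the first $m=\lfloor\gamma^{-M}J/4\rfloor$ days they are $(0,a)$.
- From then until day $\lceil J/2\rceil$ they are $(1,0)$ or $(0,1)$, according to independent fair coins.
- Afterwards they are $(1,0)$.

**The first phase.** The state stays on the line and $h$ is nondecreasing. By fact 3, the expected number of days that start with $h<H_0$ is at most the expected sum of $h$ over the mixed days among them. That sum is at most $H_0\gamma_0/(\gamma_0-1)$. For small $c_1$ and large $T$, Markov's inequality shows that the phase ends with $h\ge H_0$ with probability at least $1/2$.

**The second phase.** Condition on such a state, and imagine that the coin days continue forever. The state is then a time-homogeneous Markov chain that moves exactly on mixed days.

During its first $KM$ moves, $h\ge C_0^{-KM}H_0\to\infty$. So each of these moves has $n=1$ with conditional probability $1-o(1)$. Each move also has $d=\pm n$, with a fair sign that is independent of $n$ and of the past.

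Let $\mathcal E$ be the event that these $KM$ moves all have $n=1$, and that $d$ sums to $-aK$ over each of the $M$ consecutive blocks of $K$ moves. Then $\mathbb P(\mathcal E)\ge(1-o(1))\pi^M$. On $\mathcal E$, each block returns the state to the line and multiplies $h$ by at least $\gamma$. So $h$ reaches $H$.

On $\mathcal E$, the sum of $h$ over the states visited before $h$ first reaches $H$ is at most $KC_0^KH\gamma/(\gamma-1)$. Given the sequence of visited states, the holding times are geometric with means at most $h$. The second phase has at least $J/4$ days. So for small $c_1$, given $\mathcal E$, the value $H$ is reached within this phase with probability at least $1/2$.

**The regret.** The state does not move while arm 1 goes unplayed. So once $h\ge H$, arm 1 is never played again with probability at least $(1-1/H)^T$. For large $T$ this is at least $c_2:=e^{-2B/c_1}$.

Against arm 1, the first phase contributes regret at least $-\gamma^{-M}T/4$, and the second contributes zero in expectation. The third contributes a nonnegative amount, which is at least $T/3$ if arm 1 is not played in it. For large $T$, the regret averaged over the coins is therefore at least
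$$
T\big(c_2\pi^M/15-\gamma^{-M}/4\big).
$$
Neither $c_1$ nor $c_2$ depends on $M$, and $\pi\gamma>1$. So the bracket is positive for large $M$. Some outcome of the coins gives a fixed table with at least this regret. ∎

## D Proof of Proposition 4

Here constants depend on $k,B,\tau,\eta$ and the lower bound on $\sigma^2$, but not otherwise on $v$. Since $v=o(T)$, we have $\ell\to\infty$, and phases I and II occupy $o(T)$ periods. All $o(\cdot)$ terms are deterministic.

Let $\Pi$ be the posterior of $x_i=\theta_i-\theta_1$, $i\ge2$. Call an actual comparison *regular* if it involves arm 1, unless it is a comparison with arm 3 in phase III. All other comparisons, including the fictitious ones, are *irregular*. Let $N_i$ be the regular weight between arms 1 and $i$, and let $U$ be the total irregular weight. Put $n^*=2v\ell/\eta^2$.

### D.1 Phase I

**Lemma 4.** *At the end of phase I, $\mathbb EU\le Cv$, and $N_i/n^*\to1$ in probability for every $i\ge2$.*

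*Proof.* By (1), $\Pi$ has precision $\Lambda/v$ with $\Lambda=\Lambda_0+\Lambda_1$. Here $\Lambda_0$ comes from the fictitious comparisons and $\Lambda_1$ from the actual ones. In phase I, every actual residual vanishes at $x=-\eta\mathbf 1$. So the posterior mean is
$$
\mu=-\eta\Lambda^{-1}\Lambda_1\mathbf 1=-\eta\mathbf 1+\eta\Lambda^{-1}\Lambda_0\mathbf 1 .
$$

The matrix $\Lambda$ is positive definite with nonpositive off-diagonal entries, so $\Lambda^{-1}$ is entrywise nonnegative. Since $\Lambda_1\mathbf 1=(N_i)_i\ge0$, we get $\mu\le0$. Slepian's [1962] inequality implies that nonnegatively correlated Gaussian coordinates satisfy $\Pi(x_i<0\ \forall i)\ge\prod_i\Pi(x_i<0)$. Hence $p_1\ge2^{1-k}$.

Let $V_i=(\Lambda^{-1})_{ii}$. From $\Lambda_{ii}\le N_i+U$ and $x^\top\Lambda x\ge N_ix_i^2$, we get $N_i\le1/V_i\le N_i+U$. Cauchy–Schwarz and $\Lambda_0\preceq\Lambda$ give
$$|\mu_i+\eta|\le\eta\sqrt{V_i\,\mathbf 1^\top\Lambda_0\mathbf 1}\le\sqrt{vV_i}/\tau .$$
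With $\psi(u)=\Phi(1/\tau-\eta\sqrt u)$, it follows that
$$
\Phi\big(-1/\tau-\eta\sqrt{(N_i+U)/v}\big)\le\Pi(x_i>0)\le\psi(N_i/v).\tag{13}
$$
In particular, $p_i\le\psi(N_i/v)$.

*Irregular weight.* The function $\psi$ is decreasing and integrable, and each daily increment $\Delta N_i$ is at most $B$. So on every path,
$$\sum_{\rm days}\psi(N_i/v)\,\Delta N_i\le B+v\int_0^\infty\psi\le Cv .$$
The conditional mean of $\Delta N_i$ is $Bp_1p_i\ge cp_i$. Therefore $\mathbb E\sum_{\rm days}p_i^2\le Cv$. Lemma 1 and $2p_ip_j\le p_i^2+p_j^2$ now give $\mathbb EU\le Cv$.

*Upper bound on $N_i$.* Fix $\delta\in(0,1)$. On days that start with $N_i\ge(1+\delta)n^*$, (13) gives $p_i\le e^{-(1+\delta)\ell+o(\ell)}$. Thus $\mathbb E(N_i-(1+\delta)n^*-B)_+=o(v)$ at the end of the phase. This proves the upper bound and shows that $\mathbb E\sum_iN_i\le Cv\ell$.

*Lower bound on $N_i$.* Let $\mathcal E$ be the event that the phase ends with $U\le v\sqrt\ell$ and $\min_iN_i\le(1-\delta)n^*$. On $\mathcal E$, both inequalities hold throughout the phase. So (13) gives $1-p_1\ge e^{-(1-\delta)\ell-o(\ell)}$ on every day.

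The conditional mean increment of $\sum_iN_i$ is $Bp_1(1-p_1)$. Hence $\mathbb E\sum_iN_i\ge\mathbb P(\mathcal E)\,ve^{\delta\ell-o(\ell)}$, which forces $\mathbb P(\mathcal E)\to0$. Markov's inequality gives $\mathbb P(U>v\sqrt\ell)\to0$, and the lemma follows. ∎

By Lemma 4, there is a sequence $\delta_T\to0$ such that, with probability tending to one, phase I ends with
$$U\le v\sqrt\ell/2,\qquad|N_i/n^*-1|\le\delta_T\quad\text{for all }i\ge2.$$
From now on, condition on such a history.

### D.2 Sampling probabilities after phase I

Let $n$ be the value of $N_2$ at the end of phase I, and afterwards write $N_2=(1+\rho)n$. Thus $\rho$ starts at zero and is nondecreasing.

Let $\Pi_0$ be the distribution (1) formed from the regular comparisons alone. Its coordinates are independent, with
$$
x_2\sim N\Big(\eta\,\frac{\rho-1}{\rho+1},\ \frac v{(1+\rho)n}\Big),\qquad x_i\sim N\Big(-\eta,\ \frac v{N_i}\Big)\quad(i\ge3).
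$$
The standardized mean $\zeta$ of $x_2$ satisfies
$$\frac{\zeta^2}2=(1+o(1))\,\ell\,\frac{(\rho-1)^2}{\rho+1}.\tag{14}$$

Suppose $U\le v\sqrt\ell$. The density $d\Pi/d\Pi_0$ is proportional to $e^{-Q/(2v)}$, where $Q\ge0$ is the weighted sum of the squared irregular residuals. On the box $\mathcal B=[-1,1]^{k-1}$ we have $Q\le9U$.

Under $\Pi_0$, the means lie in $[-\eta,\eta]$ and the variances are $O(1/\ell)$, so $\Pi_0(\mathcal B)\to1$. The normalizing constant therefore lies between $e^{-o(\ell)}$ and 1. For every event $\mathcal A$,
$$
e^{-o(\ell)}\,\Pi_0(\mathcal A\cap\mathcal B)\le\Pi(\mathcal A)\le e^{o(\ell)}\,\Pi_0(\mathcal A).\tag{15}
$$

Apply the upper bound to $\{x_i>0\}$. Apply the lower bound to the events that $x_2$ has a given sign and $x_i<0$ for all $i\ge3$. Restricting these events to $\mathcal B$ changes their $\Pi_0$-probabilities by a factor $1-o(1)$. This gives
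$$
p_i\le e^{-\ell+o(\ell)}\quad(i\ge3),\qquad p_1p_2\ge e^{-o(\ell)}\Phi(\zeta)\Phi(-\zeta).\tag{16}
$$

So, while $U\le v\sqrt\ell$, (14)–(16) give the following bounds.

(a) If $\rho<2$, then $p_1p_2\ge e^{-\ell-o(\ell)}$.

(b) If $\rho\le1/2$, then $1-p_1\le\sum_{i\ge2}\Pi(x_i>0)\le e^{-\ell/6+o(\ell)}$.

(c) If $1/2<\rho<2$, then $p_1p_2\ge e^{-\ell/3-o(\ell)}$.

(d) If $\rho\ge2$ and $i\ge3$, then $p_i\le\Pi(x_i>x_2)\le e^{-4\ell/3+o(\ell)}$.

For (d), note that under $\Pi_0$ the difference $x_2-x_i$ has mean at least $4\eta/3$ and variance at most $(4/3+o(1))v/n^*$.

### D.3 Completing the proof

Call a day after phase I *good* if it starts with $U\le v\sqrt\ell$ and, in case it belongs to phase III, $\rho$ had reached 2 by the end of phase II. The good days form an initial segment of the days after phase I.

Days that start with $\rho<2$ add at most $2n+B=O(v\ell)$ to $N_2$ in total, and each adds $Bp_1p_2$ in conditional mean. By (a) and (c),
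$$
\mathbb E\,\#\{\text{good days with }\rho<2\}\le ve^{\ell+o(\ell)},\qquad
\mathbb E\,\#\{\text{good days with }\tfrac12<\rho<2\}\le ve^{\ell/3+o(\ell)}.\tag{17}
$$

The conditional mean increment of $U$ is at most $B\sum_{i\ge3}p_i$ on any day, and at most $B(1-p_1)\sum_{i\ge3}p_i$ in phase II. Good days with $\rho<2$ occur only in phase II. Split the good days according to cases (b), (c) and (d), and use (16) and (17). The expected irregular weight added on good days is at most
$$
Je^{-7\ell/6+o(\ell)}+ve^{-2\ell/3+o(\ell)}+Je^{-4\ell/3+o(\ell)}=o(v),
$$
because $J=ve^{1.1\ell}$.

So with probability tending to one, $U\le v\sqrt\ell$ still holds at the end of the last good day. In that case every day of phase II is good. That phase has at least $ve^{1.05\ell}$ days, so (17) and Markov's inequality show that it ends with $\rho\ge2$, with probability tending to one. When both events occur, every day after phase I is good, and (d) also applies to the final posterior.

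By (d), the expected number of pulls of arm 3 in phase III is $o(T)$. Every other pull in that phase loses at least $1-2\eta$, and the earlier phases have length $o(T)$. Hence $\mathrm{Reg}_T(3)\ge(1-2\eta-o(1))T$.

Finally, with probability tending to one, (d) gives $\Pi(x_3>x_2)<1/2$ at the end. The posterior is Gaussian, so the posterior mean of $\theta_3$ is then below that of $\theta_2$. The selected arm is therefore not arm 3, and every other arm has average reward at most $2\eta$. ∎
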